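\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{obs}{Observation}
\newtheorem{coro}{Corollary}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\agr}{agr}

\title{A Sharp Threshold for the MILP-Based Solution of \\ Robust Factored Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If the optimal value function of a factored Markov decision process (MDP) lies in the span of low-scope basis functions, then polynomially many mixed-integer linear programs (MILPs) recover it. For robust factored MDPs with factored action spaces, the MILP-based scheme of Liu, Wiesemann and Yue guarantees only approximate stationarity. We determine when a global guarantee is possible. We study bases whose scopes satisfy the running intersection property and consist of one shared sub-state of unrestricted size, together with sub-states that take at most $d$ joint values. Suppose that the basis spans the optimal robust value function. For every fixed discount factor $\gamma \leq 1/d$, polynomially many MILPs deliver a near-optimal policy. For every fixed $\gamma > 1/d$, this task is $\Sigma_2^p$-hard under randomized reductions, and polynomially many MILPs cannot accomplish it unless the polynomial hierarchy collapses. If nature controls only a fraction $\rho$ of each transition, the threshold moves to $(d-1)\gamma\rho = 1-\gamma$. Strictly below the threshold, our scheme also tolerates inexact bases, and it amplifies their error by a factor that does not depend on the number of sub-states.

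\textbf{Keywords:} Robust factored Markov decision processes; approximate linear programming; polynomial hierarchy.
\end{abstract}

\section{Introduction}

A factored Markov decision process (FMDP) describes a system with exponentially many states through the local interactions of its components. Exact planning in such compact models is EXPTIME-hard \citep{L97, LWY24}, so one usually restricts the value function to the span of a few basis functions. A method of this type should succeed whenever the basis is good. Approximate linear programming passes this test. It recovers an optimal value function that lies in the span, and otherwise its weighted error is at most proportional to the distance from the span \citep{SS85, dFVR03}.

\citet{LWY24} implement approximate linear programming with a cutting plane scheme whose subproblems are mixed-integer linear programs (MILPs). Their framework admits exponentially large action spaces. It also admits robust FMDPs (RFMDPs), in which an adversarial nature selects the transition kernel from an ambiguity set. In the robust case, however, the linear program becomes bilinear, and their scheme stops near a stationary point. This leaves open whether a better MILP-based scheme could restore the nominal guarantee.

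NP-hardness results cannot decide this question, since every call to an MILP solver already solves an NP-hard problem. The hardness of exact planning does not decide it either, since we only demand success when the basis is good. We show that the answer depends on the discount factor $\gamma$ and on the \emph{width} $d$ of the basis. The width is the largest number of joint values taken by the sub-states in one scope, not counting a single hub sub-state that all scopes may share. Like Liu et al.\ in their exact reformulation, we assume that the scopes satisfy the running intersection property.

Our results are the following.
\begin{enumerate}
\item[\emph{(i)}] For $\gamma < 1/d$, polynomially many MILPs approximate the optimal robust value function at all states. The error, measured in the span seminorm, is at most $3d/(1-d\gamma)$ times the best error that the basis permits, plus an arbitrary tolerance. For exact bases, a refinement covers $\gamma = 1/d$.
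\item[\emph{(ii)}] For every fixed $\gamma > 1/d$, approximating the optimal value or choosing a near-optimal first action is $\Sigma_2^p$-hard under randomized reductions, even if the basis is exact. The hard instances use a hub with polynomially many values. The result holds for both the non-factored and the factored ambiguity sets of Liu et al.
\item[\emph{(iii)}] If each transition mixes a known kernel with an ambiguous kernel of weight $\rho$, both results persist and meet at $(d-1)\gamma\rho = 1-\gamma$. Every discount factor thus tolerates a critical amount of ambiguity that is independent of the size of the system.
\end{enumerate}
The threshold has a coding-theoretic origin. An MILP can locate states at which the decision maker does better than predicted, since a single action proves this. A state at which she does worse than predicted requires an argument about all actions. Our hard instances hide a codeword among such states. The hiding works as long as codewords can be list decoded from a fraction $\gamma$ of correct symbols, and over $d$ symbols this is possible for every $\gamma > 1/d$.

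The literature on RFMDPs begins with methods that solve nonlinear programs locally \citep{DdBCS11}. \citet{SAP25} develop reformulations and learning methods for products of marginal ambiguity sets. Recent algorithms and complexity results for robust MDPs, such as those of \citet{SP26} and \citet{ZY26}, concern explicitly listed states. For linear value function approximations, \citet{TMX14} prove convergence of a projected robust value iteration when every discounted kernel in the ambiguity set is dominated by one reference kernel. If $N$ sub-states are perturbed independently, this condition forces the relative perturbations to shrink like $1/N$. The analyses of \citet{GKP01} and \citet{SL08} for nominal FMDPs bound the error in terms of the errors of specific projections. Our bound refers to the best approximation of the optimal value function alone. Our projection step is related to the least upper bound projections of \citet{LBS18}.

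The closest hardness result is due to \citet{KLLM22}. They reduce unique satisfiability to reinforcement learning with linear value functions, and we borrow their idea of a value function that measures the distance to a unique hidden solution. Their MDPs are nominal, and their hardness is at the level of NP, which an MILP solver overcomes. The idea of encoding witnesses with list-decodable codes appears in \citet{KS99}. The new element in our construction is a step in which nature amplifies a small agreement with the codeword by exactly the factor that discounting removes. This step makes the basis exact and the threshold sharp.

Section~\ref{sec:model} sets up the model and states the dichotomy. Sections~\ref{sec:below} and~\ref{sec:above} treat its two sides, and Section~\ref{sec:ccg} derives unconditional consequences for column-and-constraint generation. The proofs are collected in the e-companion that follows the references.

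\textbf{Notation.} We write $\mathbb{B} = \{0,1\}$, $[n] = \{1,\ldots,n\}$ and $\mathbb{Z}_d$ for the integers modulo $d$. The set $\Delta(\mathcal{X})$ contains the distributions on $\mathcal{X}$, and $\mathbf{1}[\mathcal{E}]$ indicates whether $\mathcal{E}$ holds. The expectation of $v$ under $p$ is $p^\top v$, and $\spn(v) = \max v - \min v$ is the span seminorm. Inequalities between functions hold pointwise.

\section{Robust Factored Markov Decision Processes}\label{sec:model}

We use the feature-based model of \citet{LWY24} and add a parameter $\rho$ that measures nature's influence. Their model is the case $\rho = 1$.

\begin{defi}[RFMDP]\label{def:rfmdp}
An \emph{RFMDP} has a state space $\mathcal{S} = \mathcal{S}_1 \times \cdots \times \mathcal{S}_N$, whose factors are explicitly listed sets of binary vectors, an action space $\mathcal{A} \subseteq \mathbb{B}^A$ and a feature map $\phi : \mathcal{S} \times \mathcal{A} \to \mathbb{B}^F$. Both $\mathcal{A}$ and the graph of $\phi$ are given by mixed-binary linear constraints. The rewards are $r(s,a) = \sum_j r_j(\phi(s,a))$, and the discount factor is $\gamma \in (0,1)$. Nature selects the distribution of the next state from
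\[
\mathcal{P}(s,a) = (1-\rho)\, \hat{p}_{sa} + \rho\, \mathcal{Q}(s,a), \qquad \rho \in [0,1].
\]
Here, $\hat{p}_{sa}$ is a product of distributions $\hat{p}_n(\cdot \,|\, \phi(s,a)) \in \Delta(\mathcal{S}_n)$, and $\mathcal{Q}(s,a)$ contains all distributions on $\mathcal{S}$ whose marginals lie in given non-empty polytopes $\mathcal{Q}^n(\phi(s,a)) \subseteq \Delta(\mathcal{S}_n)$, $n \in [N]$. Each $r_j$, $\hat{p}_n$ and $\mathcal{Q}^n$ is given by a table of rational data, indexed by the features on which it depends.
\end{defi}

The set $\mathcal{Q}(s,a)$ is \emph{non-factored}. Its \emph{factored} counterpart retains only the product distributions. Unless we say otherwise, ambiguity sets are non-factored. In both cases, the optimal worst-case expected total reward $v^\star : \mathcal{S} \to \mathbb{R}$ is the unique fixed point of the robust Bellman operator
\[
[Tv](s) = \max_{a \in \mathcal{A}} \Big\{ r(s,a) + \gamma \min_{p \in \mathcal{P}(s,a)} p^\top v \Big\},
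\]
see \citet{I05} and \citet{NEG05}. A policy is \emph{greedy} for $v$ if it attains these maxima. An action is \emph{$\delta$-optimal} at $s$ if it attains $[Tv^\star](s)$ up to $\delta$.

\subsection{Value Function Approximation}

We call the first sub-state the \emph{hub}. Models without a hub are covered by $|\mathcal{S}_1| = 1$.

\begin{defi}[Width]\label{def:width}
Let the scopes $B_1, \ldots, B_K \subseteq [N] \setminus \{1\}$ satisfy the \emph{running intersection property}: for each $k > 1$, the set $B_k \cap (B_1 \cup \cdots \cup B_{k-1})$ lies in a single earlier scope. The associated \emph{approximation space} $\mathcal{V}$ consists of all functions
\[
v(s) = \sum_{k \in [K]} v_k(s_1, s_{B_k}).
\]
It has \emph{width} at most $d$, where $d \geq 2$ is an integer, if $\prod_{n \in B_k} |\mathcal{S}_n| \leq d$ for all $k \in [K]$. The \emph{approximation error} is $\eta = \min_{v \in \mathcal{V}} \spn(v - v^\star)$, and the instance is \emph{realizable} if $\eta = 0$.
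\end{defi}

Since $\mathcal{V}$ contains the constants, $\eta$ is twice the maximum-norm distance between $v^\star$ and $\mathcal{V}$. We represent the members of $\mathcal{V}$ by their weights on a maximal linearly independent family of indicators $\mathbf{1}[(s_1, s_{B_k}) = \cdot\,]$. Such a family can be read off from the Gram matrix of all these indicators under the uniform distribution. By the running intersection property, the worst-case expectation
\[
\sigma_{sa}(v) = \min_{p \in \mathcal{Q}(s,a)} p^\top v, \qquad v \in \mathcal{V},
\]
is the value of a linear program (LP) of polynomial size \citep[Observation~1]{LWY24}.

\begin{ex}[Benchmark Problems]\label{ex:bench}
In the system administrator problem of \citet{LWY24}, each computer has three states. The scope-1 value functions have no hub and width $3$. In their bandit problem, each basis function depends on a shared signal and one arm. The signal is the hub, and the width is the number of states per arm.
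\end{ex}

\subsection{The Dichotomy}

An \emph{MILP-based scheme} is a polynomial-time algorithm that may call an exact MILP solver at unit cost. It can therefore solve polynomially many MILPs of polynomial size, each of which may depend on the earlier solutions. A randomized scheme must succeed with probability at least $2/3$. In the \emph{planning problem}, we are given an RFMDP, scopes as in Definition~\ref{def:width}, a state $s^0$ and a rational $\delta > 0$. We seek a number within $\delta$ of $v^\star(s^0)$ and a $\delta$-optimal action at $s^0$.

\begin{thm}[Dichotomy]\label{thm:main}
Fix an integer $d \geq 2$ and rationals $\gamma \in (0,1)$ and $\rho \in [0,1]$. Consider the planning problem for realizable instances of width at most $d$.
\begin{enumerate}
\item[\emph{(i)}] If $(d-1)\gamma\rho \leq 1-\gamma$, then a deterministic MILP-based scheme solves it.
\item[\emph{(ii)}] If $(d-1)\gamma\rho > 1-\gamma$, then no deterministic or randomized MILP-based scheme solves it, unless the polynomial hierarchy collapses to its third level.
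\end{enumerate}
In particular, the threshold for $\rho = 1$ is $\gamma = 1/d$.
\end{thm}

Three derived quantities recur throughout the paper:
\begin{equation}\label{eq:params}
\lambda = \gamma(1-\rho), \qquad \beta = \frac{\gamma\rho}{1-\lambda}, \qquad g = 1 - \gamma - (d-1)\gamma\rho = (1-\lambda)(1-d\beta).
\end{equation}
The number $\beta$ is the expected discount accumulated until nature next intervenes, and $\beta = \gamma$ if $\rho = 1$. The two cases of Theorem~\ref{thm:main} are $g \geq 0$ and $g < 0$ or, equivalently, $\beta \leq 1/d$ and $\beta > 1/d$.

\section{Solution Scheme Below the Threshold}\label{sec:below}

We remove the bilinearity by evaluating nature's part of each transition at the current estimate $v \in \mathcal{V}$. This leaves the polyhedron
\begin{equation}\label{eq:poly}
\mathcal{F}(v) = \Big\{ f \in \mathcal{V} \,:\, f(s) \geq r(s,a) + \gamma\rho\, \sigma_{sa}(v) + \lambda\, \hat{p}_{sa}^{\top} f \;\; \forall (s,a) \in \mathcal{S} \times \mathcal{A} \Big\},
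\end{equation}
whose violated constraints an MILP can find. These constraints bound $f$ from below only. To control $f$ from above, we minimize averages. For $c \in \mathcal{S}_1$, let $\avg_c(f)$ be the uniform average of $f$ over the \emph{cell} $\mathcal{S}^c = \{ s \in \mathcal{S} : s_1 = c \}$. A cell typically has exponentially many states, but one average still controls all of them.

\begin{obs}\label{obs:avg}
If $\mathcal{V}$ has width at most $d$ and $f \in \mathcal{V}$ is non-negative on $\mathcal{S}^c$, then $f \leq d \cdot \avg_c(f)$ on $\mathcal{S}^c$.
\end{obs}

Algorithm~\ref{alg:main} solves one LP per cell and splices the solutions. The spliced function belongs to $\mathcal{V}$ because every summand in Definition~\ref{def:width} may depend on the hub. In each iteration, discounting multiplies the error by $\beta$, and Observation~\ref{obs:avg} multiplies it by at most $d$.

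\begin{algorithm}[ht]
\caption{One-Sided Value Iteration}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} Iteration count $\bar{t}$ and rounding tolerance $\tau > 0$. Set $v^0 = 0$.
\For{$t = 0, \ldots, \bar{t}-1$}
\State For each $c \in \mathcal{S}_1$, compute $f_c \in \arg\min \{ \avg_c(f) : f \in \mathcal{F}(v^t) \}$.
\State Set $v^{t+1} = f_c$ on $\mathcal{S}^c$, $c \in \mathcal{S}_1$, and round the weights so that the change has span at most $\tau$.
\EndFor
\State \textbf{Output:} $v^{\bar{t}}$.
\end{algorithmic}
\end{algorithm}

Let $\bar{r} \geq 1$ be a bound on $|r|$, obtained from the reward tables.

\begin{thm}\label{thm:below}
Assume that the width is at most $d$ and that $g > 0$. For $\delta \in (0,1)$, run Algorithm~\ref{alg:main} with $\tau = g\delta/2$ and $\bar{t} = \lceil g^{-1} \ln (8\bar{r} / [(1-\gamma)\delta]) \rceil$. Its output $v$ satisfies
\[
\spn(v - v^\star) \;\leq\; \frac{3d}{g} \cdot \eta + \delta.
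\]
From every initial state, the worst-case loss of a greedy policy for $v$ is at most $\gamma/(1-\gamma)$ times this bound. With an MILP solver, the algorithm runs in time polynomial in the input length, $1/g$ and $\log(1/\delta)$.
\end{thm}

The algorithm does not need to know $\eta$. Its polynomial bound uses the ellipsoid method for the LPs. A standard cutting plane method gives the same error bound, but we do not bound its number of cuts.

At the threshold, our contraction factor $d\beta$ equals one. We regain a small contraction if we replace each minimizer $f_c$ by a central point among the near-minimizers.

\begin{prop}[Critical Case]\label{prop:critical}
Assume that the width is at most $d$, that $g = 0$ and that the instance is realizable. Then a deterministic MILP-based scheme computes, for any given $\delta > 0$, a function $v \in \mathcal{V}$ with $\spn(v - v^\star) \leq \delta$.
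\end{prop}

In Definition~\ref{def:rfmdp}, nature takes over the entire transition with probability $\rho$. In data-driven models, nature instead perturbs every marginal slightly. The joint distributions can then be nearly disjoint when $N$ is large, but additive value functions do not notice the difference.

\begin{coro}[Additive Value Functions]\label{coro:additive}
Suppose that there is no hub, that the scopes are singletons and that $|\mathcal{S}_n| \leq d$ for all $n$. Let nature choose from the non-factored or the factored ambiguity set with marginal polytopes $\mathcal{P}^n(\phi(s,a))$. Assume that for some $\rho \in (0,1)$ with $g > 0$, all of these polytopes satisfy
\[
\sum_{e \in \mathcal{S}_n} \; \min_{p \in \mathcal{P}^n(\phi(s,a))} p(e) \;\geq\; 1 - \rho.
\]
Then the conclusions of Theorem~\ref{thm:below} hold.
\end{coro}

\begin{ex}[Benchmark Problems, Cont'd]
Marginal $\infty$-norm balls of radius $\epsilon \in (0, 1/d)$ satisfy the displayed condition with $\rho = d\epsilon$. For the system administrator problem with scope-1 value functions, Corollary~\ref{coro:additive} therefore gives a global guarantee for all radii $\epsilon < \min\{1/3, (1-\gamma)/(6\gamma)\}$. This range does not depend on the number of computers, the topology or the reboot budget.
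\end{ex}

\section{Hardness Above the Threshold}\label{sec:above}

Let $\psi(x,z)$ be a Boolean formula. We call $x$ a \emph{witness} if $\psi(x,z) = 1$ for all $z$. Deciding whether a witness exists is $\Sigma_2^p$-complete \citep{S76}. We construct an RFMDP in which nature tries to convince the decision maker that a witness exists. The construction has $\rho = 1$ and a rational discount factor $\beta \in (1/d, 1)$. Other pairs $(\gamma,\rho)$ will be reduced to this case.

\subsection{The Audit Game}\label{sec:game}

For two words $\omega, y \in \mathbb{Z}_d^M$, let $\agr(\omega,y)$ be the fraction of positions in which they agree. Fix a set $\mathcal{X}$ of messages and an encoding $E : \mathcal{X} \to \mathbb{Z}_d^M$. The \emph{list} of $y$ contains, in lexicographic order, all $x \in \mathcal{X}$ with $\agr(E(x), y) > \beta$. Let $J$ bound the length of all lists.

\textbf{States and actions.} A state $(c,u,y)$ consists of a hub $c \in \{\mathsf{start}, \mathsf{end}\} \cup ([M] \times \mathbb{Z}_d)$ and two words $u, y \in \mathbb{Z}_d^M$. Each symbol of $u$ and $y$ is a sub-state and forms its own scope, so that $N = 2M+1$ and the width is $d$. A hub value $(i,e)$ is nature's \emph{claim} that the encoded witness has the symbol $e$ in position $i$. The word $y$ is nature's evidence, and $u$ remembers the previous evidence. An action consists of a bit $b$ and $J$ assignments $z_1, \ldots, z_J$. At a claim $(i,e)$, the $j$-th message $x_j$ on the list of $y$ \emph{survives} the action if $E(x_j)_i = e$ and $\psi(x_j, z_j) = 1$.

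\textbf{Rewards and transitions.} Unless stated otherwise, nature may choose any distribution for each symbol of the next words $u'$ and $y'$.
\begin{itemize}
\item At $\mathsf{end}$, the reward is $0$ and the hub does not change.
\item At $\mathsf{start}$, the decision maker either \emph{leaves} ($b = 0$) or \emph{enters} ($b = 1$). Leaving earns $-\beta/2$ and leads to $\mathsf{end}$. Entering earns $0$, and nature chooses any distribution over the claims.
\item At a claim $(i,e)$, the decision maker collects the \emph{fine} $\mathbf{1}[u_i \neq e]$. If some message survives, she also pays the largest agreement $\agr(E(x_j), y)$ of a survivor, and the hub moves to $\mathsf{end}$. If no message survives, she pays nothing, and $b$ selects one of two moves.
\begin{itemize}
\item \emph{Repeat} ($b = 0$): The hub does not change.
\item \emph{Audit} ($b = 1$): We set $u' = y$, and nature chooses a distribution over the claims that gives each claim a probability of at most $1/(\beta M)$.
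\end{itemize}
\end{itemize}

The audit is the central step. Because of the fine, nature gains nothing from claims that differ from her evidence. She gains from the positions in which her evidence is correct, and the cap lets her give these positions $1/\beta$ times their share. This factor cancels the discount, provided that the share is at most $\beta$. Larger shares are settled at once, since the witness then appears on the list.

For a word $\omega \in \mathbb{Z}_d^M$, define $v_\omega$ and $v_\emptyset$ at the claims by
\begin{equation}\label{eq:candidates}
v_\omega((i,e),u,y) = \mathbf{1}[u_i \neq e] - \mathbf{1}[\omega_i = e] \cdot \agr(\omega,y),
\qquad
v_\emptyset((i,e),u,y) = \mathbf{1}[u_i \neq e].
\end{equation}
Both functions vanish at $\mathsf{end}$. At $\mathsf{start}$, we set $v_\omega = -\beta/2$ and $v_\emptyset = 0$. For a fixed hub, both functions are sums of functions of single symbols, so they belong to $\mathcal{V}$.

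\begin{prop}\label{prop:value}
If $\mathcal{X}$ contains no witness, then $v^\star = v_\emptyset$. If $\mathcal{X}$ contains exactly one witness $x^\star$, then $v^\star = v_{E(x^\star)}$. In both cases the audit game is realizable.
\end{prop}

\subsection{The Reduction}

The game has a description of polynomial size if the lists can be computed efficiently. The next lemma is a standard concatenation argument \citep{S97, STV01}. We include its proof because $d$ need not be a prime power.

\begin{lem}[List Decoding]\label{lem:code}
Fix $d \geq 2$ and a rational $\beta \in (1/d, 1)$. There is a constant $J$ such that for every $L \in \mathbb{N}$, some encoding $E : \mathbb{B}^L \to \mathbb{Z}_d^M$ has lists of length at most $J$. The length $M$ is polynomial in $L$, and both $E$ and its lists can be computed in deterministic polynomial time.
\end{lem}

Combining this code with the isolation lemma of \citet{VV86} gives the hard side of the dichotomy.

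\begin{thm}\label{thm:above}
Fix $d \geq 2$ and rationals $\gamma \in (0,1)$ and $\rho \in (0,1]$ with $g < 0$, and let $\delta = \gamma\rho/5$. For realizable instances of width $d$, each of the following tasks is $\Sigma_2^p$-hard under randomized reductions: computing $v^\star(s^0)$ up to $\delta$, and computing a $\delta$-optimal action at $s^0$. This holds for non-factored and for factored sets $\mathcal{Q}(s,a)$. It holds even if $\mathcal{A} = \mathbb{B}^A$, the rewards lie in $[-1,1]$, every scope is a singleton, the hub has $\mathcal{O}(N)$ values and every table depends on $\mathcal{O}(\log N)$ features.
\end{thm}

The theorem places no restriction on how a scheme represents its policy. It therefore also covers schemes that enlarge the basis or plan online.

\begin{rem}[Role of the Features]
The list decoder resides in the feature map, but complex features are not essential. In the audit game, we can append to the action a value for each gate of the circuit that computes $\phi$, let the tables read these values, and subtract $4$ from the reward for each inconsistent gate. The values lie in $[-1,1]$, and the tables can be extended so that the other rewards do as well. Inconsistent actions are then suboptimal by at least $1$. Hence $v^\star$ is unchanged, and the feature map becomes the identity.
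\end{rem}

\begin{rem}[Role of the Action Space]
Let $\rho = 1$, and suppose that the actions are listed explicitly. MILPs can then both maximize and minimize $Tv - f$, so we can minimize $\spn(Tv - f)$ over $f \in \mathcal{V}$, in the spirit of \citet{GKP01}. On realizable instances, the minimizer satisfies $\spn(f - v^\star) \leq 2 \spn(Tv - v^\star) \leq 2\gamma \spn(v - v^\star)$. Thus, for $1/d < \gamma < 1/2$, the hardness disappears if we list the actions. By Theorem~\ref{thm:below}, it also disappears if we remove the ambiguity.
\end{rem}

\section{Consequences for Column-and-Constraint Generation}\label{sec:ccg}

For $\rho = 1$ and the initial state $s^0$, the bilinear program of \citet{LWY24} reads
\begin{equation}\label{eq:bilinear}
\begin{array}{l@{\quad}l@{\qquad}l}
\displaystyle \mathop{\text{minimize}}_{v \in \mathcal{V}, \; p} & v(s^0) \\
\text{subject to} & v(s) \geq r(s,a) + \gamma\, p_{sa}^\top v, \quad p_{sa} \in \mathcal{P}(s,a) & \forall (s,a) \in \mathcal{S} \times \mathcal{A}.
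\end{array}
\end{equation}
Every feasible $v$ dominates $v^\star$. On realizable instances, the optimal value is therefore $v^\star(s^0)$, and Theorem~\ref{thm:above} applies to it. Their scheme generates the constraints one at a time and solves each master problem to stationarity. One might try to strengthen the scheme by solving the master problems globally. The audit game shows the limits of both variants without any complexity assumption.

\begin{prop}\label{prop:ccg}
Let $d \geq 2$, $\rho = 1$, $\gamma \in (1/d, 1)$ and $M \in \mathbb{N}$. Each of the following statements holds for some realizable instance of width $d$ with $2M+1$ sub-states, two actions and rewards in $[-1,1]$.
\begin{enumerate}
\item[\emph{(i)}] Problem~\eqref{eq:bilinear} has a stationary point whose objective value exceeds the optimal value by $\gamma/2$ and whose greedy policies lose at least $\gamma/2$.
\item[\emph{(ii)}] Every restriction of~\eqref{eq:bilinear} to fewer than $\exp(2(\gamma - 1/d)^2 M)$ state-action pairs underestimates the optimal value by at least $\gamma/2$.
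\end{enumerate}
\end{prop}

By contrast, some $\dim \mathcal{V}$ constraints always certify the optimal value of a nominal approximate LP.

Our lower bounds concern worst cases, and they do not conflict with the good empirical performance reported by Liu et al. They also rely on a hub that grows with the instance. We do not know whether the threshold is the same when all sub-states have bounded size, or whether the condition of Corollary~\ref{coro:additive} is sharp.

\newpage
\section*{E-Companion: Proofs}

We prove the results of Sections~\ref{sec:below}--\ref{sec:ccg} in order and then combine them to obtain Theorem~\ref{thm:main}. We repeatedly use that $T$ is monotone and satisfies $T(v + \alpha) = Tv + \gamma\alpha$ for constants $\alpha$. Consequently,
\begin{equation}\label{eq:mono}
\gamma \min (v - v') \;\leq\; Tv - Tv' \;\leq\; \gamma \max (v - v').
\end{equation}

\medskip
\noindent \textbf{Proof of Observation~\ref{obs:avg}.}
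Fix $s \in \mathcal{S}^c$. Let $\mu$ be the signed measure obtained from the uniform distribution on $\mathcal{S}^c$ by removing the mass $1/d$ from $s$. The uniform distribution gives each joint value of a scope a probability of at least $1/d$. The marginal $\mu_k$ of $\mu$ on each scope $B_k$ is therefore non-negative.

We glue these marginals as in \citet{V62}. Suppose that a non-negative measure on the sub-states in $B_1 \cup \cdots \cup B_{k-1}$ has the marginals $\mu_1, \ldots, \mu_{k-1}$. The overlap of $B_k$ with these sub-states lies in an earlier scope, so this measure agrees with $\mu_k$ on the overlap. We can thus extend it by the conditional distribution of $\mu_k$ given the overlap. By induction, and after fixing the sub-states outside all scopes arbitrarily, we obtain a non-negative measure $\mu'$ on $\mathcal{S}^c$ with the marginals $\mu_1, \ldots, \mu_K$. On $\mathcal{S}^c$, the function $f$ is a sum of functions of single scopes. Hence $\avg_c(f) - f(s)/d = \mu^\top f = \mu'^\top f \geq 0$.
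\qed

\medskip
The next lemma places the polyhedron~\eqref{eq:poly} relative to a best approximation of $v^\star$. Fix $v^\circ \in \mathcal{V}$ with $\spn(v^\circ - v^\star) = \eta$.

\begin{lem}\label{lem:sandwich}
For every $v \in \mathcal{V}$, there is a function $\ell$ that differs from $v^\circ$ by a constant and has the following properties. Every $f \in \mathcal{F}(v)$ satisfies $f \geq \ell$. Moreover, $\ell + D \in \mathcal{F}(v)$ for every constant
\[
D \;\geq\; \beta \cdot \spn(v - v^\circ) + \frac{2\eta}{1-\lambda}.
\]
\end{lem}

\noindent \textbf{Proof.}
Let $[T_v f](s)$ be the maximum over $a \in \mathcal{A}$ of the right-hand side in~\eqref{eq:poly}. Then $\mathcal{F}(v) = \{ f \in \mathcal{V} : f \geq T_v f \}$ and $T_{v^\circ} v^\circ = T v^\circ$. The operator $T_v$ is monotone and satisfies $T_v(f + \alpha) = T_v f + \lambda\alpha$ for constants $\alpha$.

Set $h = T_v v^\circ - v^\circ$. Each difference $\sigma_{sa}(v) - \sigma_{sa}(v^\circ)$ lies between $\min(v - v^\circ)$ and $\max(v - v^\circ)$, so $\spn(T_v v^\circ - T v^\circ) \leq \gamma\rho \spn(v - v^\circ)$. By~\eqref{eq:mono}, the function $Tv^\circ - v^\circ = (Tv^\circ - Tv^\star) - (v^\circ - v^\star)$ has span at most $2\eta$. Therefore
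\begin{equation}\label{eq:h}
\spn(h) \;\leq\; \gamma\rho \spn(v - v^\circ) + 2\eta.
\end{equation}
Define $\ell = v^\circ + \min h / (1-\lambda)$. For $f \in \mathcal{F}(v)$ and $\alpha = \min(f - v^\circ)$, we have
\[
f \;\geq\; T_v f \;\geq\; T_v(v^\circ + \alpha) \;=\; v^\circ + h + \lambda\alpha.
\]
This implies $\alpha \geq \min h + \lambda\alpha$, that is, $f \geq \ell$. Conversely, $v^\circ + \alpha$ belongs to $\mathcal{F}(v)$ for every constant $\alpha \geq \max h / (1-\lambda)$. Thus $\ell + D \in \mathcal{F}(v)$ whenever $D \geq \spn(h)/(1-\lambda)$, and~\eqref{eq:h} completes the proof.
\qed

\medskip
\noindent \textbf{Proof of Theorem~\ref{thm:below}.}
We first bound the error. Let $e_t = \spn(v^t - v^\circ)$, and apply Lemma~\ref{lem:sandwich} to $v^t$ with $D = \beta e_t + 2\eta/(1-\lambda)$. The lemma shows that each LP in Algorithm~\ref{alg:main} is feasible and bounded. Its solution satisfies $f_c - \ell \geq 0$ and, by comparison with $\ell + D$, also $\avg_c(f_c - \ell) \leq D$. Observation~\ref{obs:avg} yields $0 \leq f_c - \ell \leq dD$ on $\mathcal{S}^c$. The function $\ell$ is the same for all cells, and hence
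\[
e_{t+1} \;\leq\; d\beta\, e_t + \frac{2d\eta}{1-\lambda} + \tau.
\]
By~\eqref{eq:params}, we have $1 - d\beta \geq g$. Since $\eta \leq \spn(v^\star) \leq 2\bar{r}/(1-\gamma)$, we also have $e_0 \leq 4\bar{r}/(1-\gamma)$. Summing the recursion gives
\[
e_{\bar{t}} \;\leq\; \exp(-g\bar{t})\, e_0 + \frac{2d\eta}{g} + \frac{\tau}{g} \;\leq\; \frac{2d\eta}{g} + \delta.
\]
The stated bound follows because $\spn(v - v^\star) \leq e_{\bar{t}} + \eta$ and $g \leq 1$.

Next, let $\pi$ be greedy for $v$, and let $T_\pi$ be the robust Bellman operator with the actions fixed to $\pi$. This operator also satisfies~\eqref{eq:mono}, and $T_\pi v = Tv$. Thus
\begin{equation}\label{eq:greedy}
T_\pi v^\star \;\geq\; Tv - \gamma \max(v - v^\star) \;\geq\; v^\star - \gamma \spn(v - v^\star).
\end{equation}
Iterating $T_\pi$ shows that its fixed point, which is the worst-case value of $\pi$, is at least $v^\star - \gamma \spn(v - v^\star)/(1-\gamma)$.

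Finally, consider the running time. A violated constraint of~\eqref{eq:poly} is certified by the pair $(s,a)$, its feature vector and the auxiliary binary variables in the descriptions of $\mathcal{A}$ and $\phi$. Linear programming verifies this certificate and evaluates $\sigma_{sa}(v^t)$ in polynomial time. Separation is therefore an NP search problem, and it reduces to an MILP of polynomial size. Every constraint has polynomial encoding length. By the equivalence of separation and optimization \citep{GLS88}, polynomially many separations produce an optimal solution of polynomial length. It suffices to round the weights to multiples of $\tau/(2K)$, since at most $K$ basis functions are non-zero at any state. The recursion for $e_t$ and the definition of $\ell$ bound the values of all iterates by numbers of polynomial length. Cramer's rule, applied to the Gram matrix, gives the same for their weights. The encoding lengths thus remain polynomial throughout.
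\qed

\medskip
The proof of Proposition~\ref{prop:critical} uses the following result.

\begin{lem}[\citealt{AK08}]\label{lem:spanner}
Let $\mathcal{K}$ be a compact set that spans $\mathbb{R}^m$. With $\mathcal{O}(m^2 \log m)$ linear optimizations over $\mathcal{K}$, one can compute $m$ points of $\mathcal{K}$ such that every point of $\mathcal{K}$ is a linear combination of them with coefficients in $[-2,2]$.
\end{lem}

\noindent \textbf{Proof of Proposition~\ref{prop:critical}.}
We have $d\beta = 1$, and we may take $v^\circ = v^\star$. Let $\kappa = 1/(2Kd+2)$, and define $\theta$ by $4\theta = \kappa/(1+\kappa)$. Suppose that we know $v \in \mathcal{V}$ and a rational $\bar{e} > 0$ with $\spn(v - v^\star) \leq \bar{e}$. We construct a function in $\mathcal{V}$ whose error has span at most $(1 - 4\theta^2)\bar{e}$.

Set $D = \beta\bar{e}$ and fix a cell $c$. Compute $m_c = \min\{\avg_c(f) : f \in \mathcal{F}(v)\}$. Let $\mathcal{K}$ consist of the restrictions to $\mathcal{S}^c$ of all $f \in \mathcal{F}(v)$ with $\avg_c(f) \leq m_c + \theta D$. We identify each restriction with its weights on the $m \leq Kd$ basis functions supported on $\mathcal{S}^c$. The polyhedron $\mathcal{K}$ is bounded by Lemma~\ref{lem:sandwich} and Observation~\ref{obs:avg}. It is full-dimensional because adding $\theta D/2$ to a minimizer makes all constraints strict. As in the preceding proof, polynomially many MILPs optimize any linear function over $\mathcal{K}$. The optimizer can be chosen with an encoding length that is bounded independently of the objective.

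Apply Lemma~\ref{lem:spanner} to $\mathcal{K} \times \{1\}$, and let $\bar{f}$ be the average of the resulting $m+1$ members of $\mathcal{K}$. Every $f \in \mathcal{K}$ is an affine combination of these members with coefficients of at most $2$. Since $2\kappa \leq 1/(m+1)$, the function $(1+\kappa)\bar{f} - \kappa f$ is a convex combination of them. Thus
\begin{equation}\label{eq:center}
(1+\kappa)\bar{f} - \kappa f \in \mathcal{K} \qquad \forall f \in \mathcal{K}.
\end{equation}
Let $\ell$ be as in Lemma~\ref{lem:sandwich}, and write $m' = m_c - \avg_c(\ell) \in [0, D]$. We claim that
\begin{equation}\label{eq:gain}
0 \;\leq\; \bar{f} - \ell \;\leq\; d(1 - 4\theta^2) D \qquad \text{on } \mathcal{S}^c.
\end{equation}
The lower bound holds for all members of $\mathcal{K}$. For the upper bound we distinguish two cases.

If $m' \leq (1-\theta)D$, we apply~\eqref{eq:center} to a minimizer of $\avg_c$. Since $1/(1+\kappa) = 1 - 4\theta$, this gives
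\[
\avg_c(\bar{f} - \ell) \;\leq\; m' + (1 - 4\theta)\theta D \;\leq\; (1 - 4\theta^2) D,
\]
and Observation~\ref{obs:avg} yields~\eqref{eq:gain}.

If $m' > (1-\theta)D$, then the restriction of $\ell + D$ belongs to $\mathcal{K}$. Applying~\eqref{eq:center} to it gives $\bar{f} - \ell \geq 4\theta D$ on $\mathcal{S}^c$. We also have $\avg_c(\bar{f} - \ell) \leq (1+\theta)D$. Observation~\ref{obs:avg}, applied to $\bar{f} - \ell - 4\theta D$, shows that
\[
\bar{f} - \ell \;\leq\; 4\theta D + d(1 - 3\theta)D \;\leq\; d(1-\theta)D,
\]
where we use $d \geq 2$. This implies~\eqref{eq:gain} because $\theta \leq 1/4$.

We splice the functions $\bar{f}$ of all cells. As $dD = \bar{e}$, the error of the result has span at most $(1 - 4\theta^2)\bar{e}$. After rounding with tolerance $2\theta^2\bar{e}$, we continue with the bound $(1 - 2\theta^2)\bar{e}$. Starting from $v = 0$ and $\bar{e} = 2\bar{r}/(1-\gamma)$, we reach the accuracy $\delta$ after $\mathcal{O}(K^2 d^2 \log (2\bar{r}/[(1-\gamma)\delta]))$ iterations.
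\qed

\medskip
\noindent \textbf{Proof of Corollary~\ref{coro:additive}.}
For each marginal polytope $\mathcal{P}^n$, let $\hat{p}_n$ be the vector of its coordinate-wise minima, normalized to sum to one. By assumption, every $p \in \mathcal{P}^n$ satisfies $p \geq (1-\rho)\hat{p}_n$. Hence $\mathcal{P}^n = (1-\rho)\hat{p}_n + \rho\mathcal{Q}^n$ for a polytope $\mathcal{Q}^n \subseteq \Delta(\mathcal{S}_n)$ that can be computed in polynomial time. The expectation of an additive function depends only on the marginals. For both types of ambiguity set, the worst-case expectation of $v \in \mathcal{V}$ is therefore $(1-\rho)\hat{p}_{sa}^\top v + \rho\,\sigma_{sa}(v)$. In the notation of the proof of Lemma~\ref{lem:sandwich}, this means that $Tv = T_v v$ for all $v \in \mathcal{V}$. The proofs of that lemma and of Theorem~\ref{thm:below} use only this identity and the general properties of robust Bellman operators, so they apply unchanged.
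\qed

\medskip
\noindent \textbf{Proof of Proposition~\ref{prop:value}.}
We first compute, for an arbitrary word $\omega$, the discounted worst-case expectation of $v_\omega$ after each move. It is $0$ for every move to $\mathsf{end}$. For the other moves, we claim that
\begin{equation}\label{eq:moves}
\beta \min_p \, p^\top v_\omega \;=\;
\begin{cases}
-\beta & \text{after entering,} \\
-\beta \cdot \mathbf{1}[\omega_i = e] & \text{after repeating the claim } (i,e), \\
-\min\{\beta, \agr(\omega,y)\} & \text{after auditing the evidence } y.
\end{cases}
\end{equation}
By~\eqref{eq:candidates}, the choice $y' = \omega$ minimizes $v_\omega$ simultaneously for all next claims and all $u'$. After entering, nature attains the global minimum $-1$ of $v_\omega$ with the claim $(1, \omega_1)$ and $u' = \omega$. After repeating, her best choice is $u'_i = e$. After auditing, the next claim $(j,e')$ has the value $\mathbf{1}[y_j \neq e'] - \mathbf{1}[\omega_j = e']$. This value is $-1$ for the $M \agr(\omega,y)$ claims with $e' = y_j = \omega_j$. It is $0$ for the other claims with $e' = y_j$, and it is non-negative for all remaining claims. The cap allows a total probability of at most $\min\{1, \agr(\omega,y)/\beta\}$ on the first group. The first two groups together have capacity $1/\beta \geq 1$, so nature can attain this bound and place the remaining mass on the second group. This proves~\eqref{eq:moves}. For $v_\emptyset$, all of these expectations vanish, because $v_\emptyset \geq 0$ and nature can always avoid the fine. In each minimizing distribution, only the hub is random. The computations thus hold for non-factored and for factored ambiguity sets.

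We now verify the Bellman equation. Suppose that $x^\star$ is the only witness, and let $\omega = E(x^\star)$. The equation holds at $\mathsf{end}$, and it holds at $\mathsf{start}$ since $\max\{-\beta/2, -\beta\} = -\beta/2$. Consider a claim $(i,e)$. The fine appears on both sides, and we omit it. Write $\alpha = \agr(\omega,y)$. An action with a survivor is worth less than $-\beta$. For every listed message $x_j \neq x^\star$, the decision maker can choose $z_j$ with $\psi(x_j,z_j) = 0$, and she can do so for all $j$ at once. There are three cases.
\begin{enumerate}
\item[\emph{(a)}] If $\omega_i \neq e$, then $x^\star$ never survives. The decision maker can eliminate all messages and repeat, which is worth $0$. No action is worth more.
\item[\emph{(b)}] If $\omega_i = e$ and $\alpha \leq \beta$, then $x^\star$ is not listed. She can eliminate all messages and audit, which is worth $-\alpha$. Repeating is worth $-\beta \leq -\alpha$, and leaving a survivor is worth less.
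\item[\emph{(c)}] If $\omega_i = e$ and $\alpha > \beta$, then $x^\star$ survives every action. Every action is worth at most $-\alpha$, with equality if she eliminates all other messages.
\end{enumerate}
In each case the maximum is $-\mathbf{1}[\omega_i = e] \cdot \alpha$. Hence $Tv_\omega = v_\omega$.

If there is no witness, she can eliminate all messages at every claim. Under $v_\emptyset$, this is worth $0$, and no action is worth more. At $\mathsf{start}$, we have $\max\{-\beta/2, 0\} = 0$. Hence $Tv_\emptyset = v_\emptyset$. The statement follows from the uniqueness of the fixed point.
\qed

\medskip
\noindent \textbf{Proof of Lemma~\ref{lem:code}.}
Let $\epsilon = (\beta - 1/d)/2$ and $J = \lceil 2/\epsilon^3 \rceil$. Let $P$ be the smallest prime above $2JL/\epsilon$, and let $t = \lceil \log_2 P \rceil$. For $\xi \in \mathbb{F}_P$ with binary expansion $\mathrm{bin}(\xi) \in \mathbb{B}^t$, define the block $C(\xi)$ by
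\[
C(\xi)_{(\chi_0, \chi)} = \chi_0 + \chi^\top \mathrm{bin}(\xi) \bmod d, \qquad (\chi_0, \chi) \in \mathbb{Z}_d \times \mathbb{Z}_d^t.
\]
A message $x \in \mathbb{B}^L$ defines the polynomial $f_x(X) = \sum_{l \in [L]} x_l X^{l-1}$ over $\mathbb{F}_P$. We let $E(x)$ be the concatenation of the blocks $C(f_x(\alpha))$, $\alpha \in \mathbb{F}_P$. Its length $M = P d^{t+1}$ is polynomial in $L$.

For $\xi \neq \xi'$, the vector $\mathrm{bin}(\xi) - \mathrm{bin}(\xi')$ has an entry $\pm 1$. At a uniformly random position, the symbols of $C(\xi)$ and $C(\xi')$ are therefore independent and uniform. Consider functions of a position $j$ and a symbol $e$, with the inner product that averages over $j$ and sums over $e$. The functions $\mathbf{1}[C(\xi)_j = e] - 1/d$, $\xi \in \mathbb{F}_P$, are pairwise orthogonal and have norm at most $1$. For any block $y'$, the function $\mathbf{1}[y'_j = e]$ has norm $1$. Bessel's inequality gives
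\[
\sum_{\xi \in \mathbb{F}_P} \big( \agr(C(\xi), y') - 1/d \big)^2 \;\leq\; 1.
\]
Given $y \in \mathbb{Z}_d^M$, call $(\alpha,\xi)$ a \emph{candidate} if the block $\alpha$ of $y$ has agreement at least $1/d + \epsilon$ with $C(\xi)$. There are at most $P/\epsilon^2$ candidates, and we can enumerate them. If $\agr(E(x), y) > \beta = 1/d + 2\epsilon$, then $(\alpha, f_x(\alpha))$ is a candidate for more than $\epsilon P$ values of $\alpha$.

Following \citet{S97}, we compute a non-zero polynomial $R(X,Y)$ that vanishes on all candidates and has degree at most $\epsilon P/2$ in $X$ and at most $J$ in $Y$. It exists because there are more than $P/\epsilon^2$ coefficients. For a listed message $x$, the polynomial $R(X, f_x(X))$ has degree at most $\epsilon P/2 + JL < \epsilon P$ and more than $\epsilon P$ roots. It is thus zero, and $Y - f_x(X)$ divides $R$. There are at most $J$ such factors. We find them by factoring $R$, which takes deterministic time polynomial in $P$ \citep{L85}, and we then check the agreement of each resulting message.
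\qed

\medskip
\noindent \textbf{Proof of Theorem~\ref{thm:above}.}
Since $g < 0$, the number $\beta$ in~\eqref{eq:params} lies in $(1/d, 1)$. Let $\psi(x,z)$ be a formula with $x \in \mathbb{B}^L$ that has at most one witness. Build the audit game with $\mathcal{X} = \mathbb{B}^L$ and the code of Lemma~\ref{lem:code}, and let $s^0$ be a state with hub $\mathsf{start}$.

We check that the game can be written down in polynomial time. Its features are the hub in binary, the bit $b$, the symbols of $y$, the fine, a bit that records whether a message survives, and the largest number of agreeing positions of a survivor in binary. By Lemma~\ref{lem:code}, we can construct a circuit of AND and NOT gates of polynomial size that computes these features. On binary inputs, the constraint $\zeta = 1 - \zeta'$ represents a NOT gate, and $\max\{0, \zeta' + \zeta'' - 1\} \leq \zeta \leq \min\{\zeta', \zeta''\}$ represents an AND gate. The reward and each marginal ambiguity set depend on $\mathcal{O}(\log M)$ features, so their tables have polynomial size.

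To obtain the prescribed parameters $(\gamma,\rho)$, let $\hat{p}_{sa}$ be the point mass at $s$, let $\mathcal{Q}(s,a)$ be the ambiguity set of the game, and multiply the rewards by $1-\lambda$. If an action is worth $Q$ under a function $v$ in the game, then it is worth $(1-\lambda)Q + \lambda v(s)$ under $v$ in the new instance. The optimal value function is therefore unchanged, and the suboptimality of each action is multiplied by $1-\lambda$.

By Proposition~\ref{prop:value}, the instance is realizable. We have $v^\star(s^0) = -\beta/2$ if $\psi$ has a witness and $v^\star(s^0) = 0$ otherwise. Since $\delta \leq \beta/5$, an estimate with error $\delta$ distinguishes the two cases. By the same proof, entering is suboptimal in the first case and leaving is suboptimal in the second, each by $(1-\lambda)\beta/2 = \gamma\rho/2 > \delta$. A $\delta$-optimal action thus distinguishes the two cases as well.

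It remains to remove the assumption of at most one witness. The isolation lemma of \citet{VV86} provides an efficiently samplable system of linear equations over $\mathbb{F}_2$ with the following property: for every non-empty $W \subseteq \mathbb{B}^L$, exactly one member of $W$ solves the system with probability $\Omega(1/L)$. Given an arbitrary formula $\psi$, we conjoin it with such a system in the variables $x$. If $\psi$ has no witness, neither does the new formula. If $\psi$ has a witness, the new formula has exactly one with probability $\Omega(1/L)$. We perform $\mathcal{O}(L)$ independent trials and accept if some trial reports a witness. Trials with several witnesses may produce arbitrary answers, but they occur only when acceptance is correct.
\qed

\medskip
\noindent \textbf{Proof of Proposition~\ref{prop:ccg}.}
Both instances are audit games with $\beta = \gamma$ whose initial state $s^0$ has hub $\mathsf{start}$. The assignments $z_j$ play no role, and we drop them, which leaves two actions. Both games are realizable by Proposition~\ref{prop:value}.

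For statement~\emph{(i)}, let $\mathcal{X}$ contain a single message with codeword $\omega$, and let $\psi \equiv 1$. Then $v^\star(s^0) = -\gamma/2$. Choose each $p_{sa}$ to minimize $p^\top v_\emptyset$. We may require that entering leads with certainty to a claim $(i,e)$ with $e \neq \omega_i$ and to $u'_i = e$. The pair $(v_\emptyset, p)$ is feasible in~\eqref{eq:bilinear}, since $p_{sa}^\top v_\emptyset = 0$ and $r(s,a) \leq v_\emptyset(s)$ for all $(s,a)$. In the nominal MDP with kernel $p$, the decision maker earns $0$ by entering and then repeating forever. Every $v$ that is feasible together with $p$ thus satisfies $v(s^0) \geq 0 = v_\emptyset(s^0)$. Hence $v_\emptyset$ solves the LP that arises from fixing $p$, with multipliers $\Lambda_{sa} \geq 0$, say. Each $p_{sa}$ also minimizes $\gamma\Lambda_{sa}\, p^\top v_\emptyset$ over the polytope $\mathcal{P}(s,a)$. The optimality conditions of these LPs together form the Karush-Kuhn-Tucker conditions of~\eqref{eq:bilinear}, so $(v_\emptyset, p)$ is stationary with objective value $0$. Every greedy policy for $v_\emptyset$ enters, and by~\eqref{eq:moves} its worst-case value is at most $-\gamma$.

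For statement~\emph{(ii)}, let $\mathcal{X} = \emptyset$, so that $v^\star(s^0) = 0$ and no message ever survives. Consider any word $\omega$. By~\eqref{eq:moves}, the function $v_\omega$ satisfies the Bellman equation at $\mathsf{start}$, at $\mathsf{end}$ and at every claim whose evidence $y$ has $\agr(\omega,y) \leq \gamma$. For fixed $y$ and uniformly random $\omega$, Hoeffding's inequality bounds the probability of $\agr(\omega,y) > \gamma$ by $\exp(-2(\gamma - 1/d)^2 M)$. By the union bound, some $\omega$ has agreement at most $\gamma$ with the evidence of every retained state. Together with its worst-case distributions, $v_\omega$ is then feasible in the restricted problem, and $v_\omega(s^0) = -\gamma/2$.
\qed

\medskip
\noindent \textbf{Proof of Theorem~\ref{thm:main}.}
For statement~\emph{(i)}, we may assume that $\delta < 1$. Theorem~\ref{thm:below} (if $g > 0$) or Proposition~\ref{prop:critical} (if $g = 0$) provides $v \in \mathcal{V}$ with $\spn(v - v^\star) \leq (1-\gamma)\delta$. Computing $[Tv](s^0)$ and a greedy action is an NP optimization problem, which polynomially many MILPs solve. The action is $\delta$-optimal by~\eqref{eq:greedy}. By~\eqref{eq:mono}, both $[Tv - v^\star](s^0)$ and $\gamma [v - v^\star](s^0)$ lie between $\gamma\min(v - v^\star)$ and $\gamma\max(v - v^\star)$. The number $([Tv](s^0) - \gamma v(s^0))/(1-\gamma)$ is therefore within $\delta$ of $v^\star(s^0)$.

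For statement~\emph{(ii)}, suppose that an MILP-based scheme exists. An NP oracle can simulate its solver. We run the scheme inside the reduction of Theorem~\ref{thm:above} and reduce its error probability by majority votes, which yields $\Sigma_2^p \subseteq \mathrm{BPP}^{\mathrm{NP}}$. The theorems of \citet{A78} and \citet{KL80}, namely that $\mathrm{BPP} \subseteq \mathrm{P/poly}$ and that $\mathrm{NP} \subseteq \mathrm{P/poly}$ implies $\mathrm{PH} = \Sigma_2^p$, hold relative to every oracle. Relative to an NP-complete oracle, they give $\mathrm{PH} = \Sigma_3^p$.
\qed

\end{document}
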